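# Constructing Equivalent Trees Across a Small Boundary: Theory and Its Application to Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimum cut clustering is read from a flow and cut equivalent (Gomory–Hu) tree, which Wu and Leahy build by first processing pieces, or tiles, of the graph. We ask how much of the work on a tile requires the rest of the graph. Consider an undirected graph with nonnegative real capacities and a tile with $b\ge2$ boundary vertices. We show that everything outside the tile can be replaced by a tree with at most $2b-3$ arcs, chosen for that tile, without changing the maximum flow between any two vertices of the tile. This bound is sharp. However large the tile is, the replacement can be found by solving at most $13(2b-3)$ maximum flow problems that involve the outside, some of them with auxiliary directed arcs. Any deterministic algorithm that sees the outside only through such problems needs $2b-3$ of them in the worst case. A theorem for assembling the trees of different tiles then gives a deterministic algorithm which constructs an equivalent tree of an $M$-vertex simple graph of treewidth $k$ in time $2^{O(k)}M$. It also shows that on a square pixel grid the shape of some equivalent tree can always be recorded in a constant number of bits per pixel.**

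***Index Terms*—Clustering, flow and cut equivalent tree, mimicking network, subgraph condensation, treewidth, vertex separator.**

## I. Introduction

THE EQUIVALENT TREE of Gomory and Hu [2] holds a minimum cut for every pair of vertices of an undirected graph. Wu and Leahy [1] cluster data, and segment images, by deleting its lightest arcs. To handle large images they divide the graph into subgraphs, which we call tiles, and compute a tree for each tile alone. Their Theorem 6 shows that a branch of this local tree which contains no boundary vertex is also a branch of the global tree. Their Corollary 3 condenses vertices whose local flow exceeds the clustering threshold. Every vertex that survives both rules costs one further maximum flow problem in a larger graph.

These rules may remove no vertex at all (Section II-D). Yet the rest of the graph can act on a tile only through its boundary. This suggests two questions: 1) how much information about the outside does a tile need, and 2) how many flow problems must involve the outside? In this paper we show that both quantities are linear in the number $b$ of boundary vertices.

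Several lines of work bear on these questions. They include 1) the construction of equivalent trees from triconnected components, which is the case $b=2$ [3]; 2) the reuse of tree arcs after a change of capacity [4], [5], where a single change may still lead to about one flow computation per vertex; and 3) mimicking networks [6]. A mimicking network replaces the outside for all tiles at once, and may need $2^{\Omega(b)}$ arcs [7], even when the outside is planar [8].

We show that for any one tile a tree with $2b-3$ arcs is enough. Its existence is simple to prove. The difficulty is to find it, because it depends on the equivalent tree that is being sought. We do this with at most $13(2b-3)$ flow problems involving the outside, and we prove that $2b-3$ are necessary. This is a bound on access to the outside, not on running time. For polynomially bounded integer capacities, an equivalent tree can be found in almost linear time [9], and by flow problems of nearly linear total size [10]. Those results do not bound the access to the outside by any function of $b$.

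The same structure does improve the running time for graphs of bounded treewidth. Arikati, Chaudhuri and Zaroliagis [11] answer minimum cut queries in such graphs after $O(M\log M)$ preprocessing, $M$ being the number of vertices. From this, Abboud, Krauthgamer and Trabelsi [12] obtain an equivalent tree in randomized time $2^{2^{O(k)}}M\log^{O(1)}M$, for treewidth $k$ and polynomially bounded integer capacities. They remark that they see no direct construction from mimicking networks. Linear time is known at treewidth two for the dual problem of finding a minimum cycle basis [13]. We obtain deterministic time $2^{O(k)}M$ for real capacities. To our knowledge this is the first linear bound for every fixed $k$.

Section II sets up the problem and proves the replacement theorem. Section III gives the algorithm that finds the replacement, together with the lower bound. Section IV shows how the trees of many tiles fit together and treats bounded treewidth. Section V returns to images.

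## II. Formulation

### A. Background on Equivalent Trees

Let $G$ be a connected undirected graph with nonnegative real capacities. A cut is a bipartition of the vertices, named by either of its sides. Write $c(X)$ for the value of the cut $X$, and $c(X,Y)$ for the total capacity between disjoint sets $X$ and $Y$. In every graph,

$$c(X\setminus Y)+c(Y\setminus X)\le c(X)+c(Y). \tag{1}$$

The maximum flow between $u$ and $w$ is denoted by $\lambda(u,w)$. The *clusters at threshold* $\theta$ are the classes of the relation $\lambda(u,w)\ge\theta$, where $\lambda(u,u)=\infty$.

*Theorem 1 (Gomory–Hu [2]; see [14, Sec. 15.4]):* For every nonempty vertex set $U$ there is a tree $T[U]$ on $U$ with the following property. Each arc $uw$ has capacity $\lambda(u,w)$ and carries a minimum $u$–$w$ cut of $G$, which divides $U$ as the arc does. For any two vertices of $U$, a lightest arc on the path between them carries a minimum cut between them.

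We call $T[U]$ an equivalent tree on $U$. Say that $G$ is in *general position* if distinct bipartitions have distinct values. In that case three facts follow at once.

- **(P1)** $T[U]$ is unique, and its cuts are exactly the minimum cuts between pairs of vertices of $U$.
- **(P2)** If $U'\subseteq U$, then $T[U']$ arises from $T[U]$ by contracting arcs. Each contracted part contains exactly one vertex of $U'$.
- **(P3)** $T[U]$ is found with $|U|-1$ flow problems, by repeatedly separating two vertices of $U$ that no earlier cut separates.

### B. Tiles, Skeletons and Chains

Let $G$ be the union of arc-disjoint subgraphs, called *tiles*. Let $H$ be a tile with vertex set $V$. Its *boundary* is a nonempty set $B\subseteq V$ that includes every vertex shared with another tile. The other vertices of $V$ are *interior*, and $b=|B|$. The other tiles, together with $B$, form the *exterior* $E$.

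Let $f(X)$ be the value of $X\subseteq V$ in $H$. For $S\subseteq B$, let $g(S)$ be the least value of a cut of $E$ that meets $B$ in $S$. The least value of a cut of $G$ that meets $V$ in $X$ is then

$$F(X)=f(X)+g(X\cap B). \tag{2}$$

Thus $F\ge f$, with equality when $X$ or $V\setminus X$ has no boundary vertex. While discussing a single tile we regard cuts as subsets of $V$. We write $T=T[V]$ for the tree defined by $F$, and $T_0$ for the *local tree* defined by $f$.

To obtain general position, add to each tile a spanning star with very small positive capacities. Choose them so that no nontrivial integer combination of the added capacities equals an integer combination of the original ones. An equivalent tree of the perturbed graph is equivalent for the original graph, once its capacities are restored. The star of $H$ alone makes (2) distinct on distinct bipartitions of $V$, and this stays true for each modified exterior used in Section III. An algorithm can carry the added capacities as symbolic infinitesimals.

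*Definition:* Consider a tree with some vertices marked. Its *skeleton* is the smallest subtree containing the marked vertices. A *key vertex* is a vertex that is marked or has degree at least three in the skeleton. The key vertices divide the skeleton into paths called *segments*. The inner vertices of a segment, if there are any, form a *chain*. The components left when the skeleton is deleted are the *interior branches*.

Unless stated otherwise, the marked vertices are those of $B$. If at most $b$ vertices are marked, where $b\ge2$, there are at most $2b-2$ key vertices and $2b-3$ segments. All arcs of a segment divide $B$ in the same way, and we call this bipartition the *split* of the segment. Different segments have different splits.

### C. The Replacement Tree and Its Properties

*Theorem 2:* Let $b\ge2$, and let $T$ be an equivalent tree of $G=H\cup E$ on $V$. There is a capacitated tree $Q$ with at most $2b-3$ arcs, meeting $H$ exactly in $B$, such that $T$ is also an equivalent tree of $H\cup Q$ on $V$. In particular, replacing $E$ by $Q$ preserves the maximum flow between every two vertices of $H$.

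*Proof:* Take a copy of the skeleton of $T$ that shares only $B$ with $H$, and replace each segment by one arc. If the segment has split $\{S,B\setminus S\}$, give this arc capacity $g(S)$. This is $Q$. Let $g_Q$ be the function defined from $Q$ as $g$ is from $E$.

The symmetric difference of two cuts uses only arcs of those cuts, so $g(S\triangle S')\le g(S)+g(S')$. Suppose a cut of $Q$ meets $B$ in $S$ and consists of arcs with splits $S_1,\dots,S_q$. Then $S_1\triangle\cdots\triangle S_q$ is $S$ or $B\setminus S$, so the cut has value at least $g(S)$. Hence $g_Q\ge g$. Equality holds on each split of $T$, by cutting its own arc, and also on $\emptyset$ and $B$.

The replacement therefore lowers no value in (2), and leaves the values of the cuts of $T$ unchanged. These cuts remain minimum. □

The inequality $g_Q\ge g$ is the usual observation that a tree labeled with cut values dominates all cuts, as in [15].

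*Corollary 1:* Fix a tile with $n$ vertices and $b\ge2$, and fix a threshold $\theta$. As the exterior ranges over all graphs, the clusters induce at most $(2^bn)^{2b-3}$ different partitions of $V$.

*Proof:* For $S\subseteq B$ and real $y$, let $P_S(y)$ be the partition of $V$ generated by the cuts $X$ with $X\cap B=S$ and $f(X)<y$. It becomes finer as $y$ grows, so it takes at most $n$ values. The clustering is the common refinement of $P_\emptyset(\theta)$ and the partitions $P_S(\theta-g(S))$, with one $S$ for each split of $T$. There are at most $2b-3$ splits and at most $2^bn$ possibilities for each. □

### D. Three Examples

*Example 1 (Sharpness):* Take a tree $Q_0$ with leaf set $B$ and all other degrees equal to three. It has $2b-3$ arcs. Form $H$ by replacing each arc $e$ by a path of $\ell$ arcs with capacities $4+j/\ell$, $j=1,\dots,\ell$. Let $E$ be a second copy of $Q_0$, with capacities $x_e\in(1,2)$.

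A cut through only the $j$th arc of path $e$ has $F$-value $4+j/\ell+x_e<7$. A cut through two or more arcs of $H$ has value above $8$. So the flow between the ends of that arc is $4+j/\ell+x_e$, and the flows in the tile determine every $x_e$.

An exterior with fewer than $2b-3$ arcs has one of finitely many shapes, apart from isolated vertices. For each shape the flows are piecewise linear in fewer than $2b-3$ variables. Such exteriors reproduce the flows only for a set of vectors $x$ of measure zero, so Theorem 2 is sharp.

At threshold $6$, any number from $0$ to $\ell-1$ of the arcs of each path can have their ends in different clusters, independently for each path. This gives $\ell^{2b-3}$ partitions of $n=(2b-3)\ell+1$ vertices. The exponent of $n$ in Corollary 1 is therefore exact.

*Example 2 (The Key Vertices Move):* Let $H$ consist of a path $v_0,\dots,v_{k+1}$ with capacities $2k+2$, and a vertex $z$ joined to $v_1,\dots,v_k$ by unit arcs. Let $B=\{v_0,v_{k+1},z\}$. For $1\le i\le k$, let $E$ join $z$ to $v_0$ with capacity $k-i+1$, and to $v_{k+1}$ with capacity $i$. The minimum $v_j$–$v_{j+1}$ cut places $z$ with $v_j$ exactly when $j\ge i$. So $T$ is the path with $z$ attached at $v_i$. Every interior vertex is thus a key vertex for some exterior.

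*Example 3 (Stripes):* Take an $m\times m$ block of pixels whose left and right columns are boundary vertices. Give the horizontal arcs capacity $1$, and the vertical arcs total capacity below $1/2$. Every local flow is below $3/2$, while every nonempty set of interior vertices has cut value at least $2$. So $T_0$ has no interior branch, and at threshold $3/2$ neither rule of [1] condenses anything.

## III. Finding the Replacement Tree

We consider algorithms that know $H$ and $B$ but reach $E$ only through *global problems*. In a global problem, the algorithm builds a directed network containing a source, a sink and $B$, and attaches $E$ along $B$. It is told the maximum flow value, and the side of each of its own vertices in a minimum cut. An undirected arc counts as two opposite directed arcs.

*Theorem 3:* Let $b\ge2$.

1) A deterministic algorithm finds $Q$ and $T$ with at most $13(2b-3)$ global problems. Its networks, and its other work, are polynomial in the size of $H$.
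2) There is a tile for which every deterministic algorithm that finds $T$ with its capacities needs at least $2b-3$ global problems on some exterior with real capacities.

The algorithm keeps a list $\mathcal L$ of splits of $T$, with their values under $g$. It starts with the splits of $T[B]$, which separate all boundary vertices. Let $Q_{\mathcal L}$ be $Q$ with the arcs of the unlisted splits contracted. This tree can be built from $\mathcal L$ alone, since it has one arc per listed split and its vertices outside $B$ have degree at least three. Using $Q_{\mathcal L}$ as the exterior defines *predicted* quantities $\hat F$, $\hat\lambda$ and $\hat T[U]$. By the proof of Theorem 2,

$$\hat F(X)\ge F(X),\ \text{ with equality if }X\cap B\text{ is }\emptyset,\ B,\text{ or a side of a listed split.} \tag{3}$$

The proof of Theorem 3 needs four lemmas. The first three show that one global problem checks the prediction along a whole chain. The fourth bounds the number of vertices that remain in doubt.

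### A. Cuts Along a Chain

Fix a segment $v_0,\dots,v_{k+1}$ of the local tree $T_0$, with chain $\Gamma=(v_1,\dots,v_k)$. Let $X_i$ be the side of the arc $v_iv_{i+1}$ that contains $v_i$. Then $X_0\subset\cdots\subset X_k$. We call $X_k\setminus X_0$ the *slab* of $\Gamma$. It contains no boundary vertex, and the slabs of different chains are disjoint.

The first lemma applies the familiar bending of one cut along another [2], [5].

*Lemma 1:* Let $Y\ni v_i$ be the minimum cut, for $F$ or for $\hat F$, between $v_i$ and a vertex $w$. If $v_h,v_j\notin Y$ with $1\le h<i<j\le k$, then $Y\subseteq X_{j-1}\setminus X_h$. In particular, $Y$ contains no boundary vertex.

*Proof:* The set $X_h\setminus Y$ separates $v_h$ from $v_{h+1}$, so $f(X_h\setminus Y)\ge f(X_h)$. By (1), $f(Y\setminus X_h)\le f(Y)$. Repeat the argument with $V\setminus X_{j-1}$ and $Y\setminus X_h$. This shows that $Y'=(Y\cap X_{j-1})\setminus X_h$ has $f(Y')\le f(Y)$. The set $Y'$ separates $v_i$ from $w$, and the exterior adds nothing to its value. By uniqueness of the minimum cut, $Y'=Y$. □

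Let $v_1=p_0,p_1,\dots,p_q=v_k$ be the path from $v_1$ to $v_k$ in $\hat T[\Gamma]$. We call these the *path vertices*. The *path cut* $Z_l$ is the cut carried by the arc $p_{l-1}p_l$, taken to contain $v_1$.

*Lemma 2:*

1) $Z_l$ contains all chain vertices up to $p_{l-1}$, and none from $p_l$ on. In particular, the path vertices occur in chain order.
2) Let $v_i$ lie strictly between $p_{l-1}$ and $p_l$ in the chain. For some $p\in\{p_{l-1},p_l\}$, the predicted minimum $v_i$–$p$ cut has no boundary vertex on the side of $v_i$.

*Proof:* We have $v_k\notin Z_l$. If $Z_l$ also missed a vertex $v_h$ before $p_{l-1}$, Lemma 1 would make it disjoint from $X_h$, although both contain $v_1$. The same argument applies to the complement of $Z_l$, and this proves 1).

By 1), $v_i\notin Z_{l-1}$ and $v_i\in Z_{l+1}$, whenever these cuts exist. So in $\hat T[\Gamma]$ the vertex $v_i$ lies in a subtree that leaves the path at some $p\in\{p_{l-1},p_l\}$. The predicted minimum $v_i$–$p$ cut is carried by an arc between $v_i$ and $p$. Its side containing $v_i$ misses both $v_1$ and $v_k$, and Lemma 1 applies. □

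For $k\ge2$ we now list the pairs to be checked. For $l=1,\dots,q$ in turn, with $p_{l-1}=v_\alpha$ and $p_l=v_\beta$, list the index pairs

$$(\alpha,\alpha+1),\ (\alpha,\alpha+2),\ \dots,\ (\alpha,\beta),\ (\alpha+1,\beta),\ \dots,\ (\beta-1,\beta).$$

This gives a sequence $(i_r,j_r)$, $r=1,\dots,t$, in which $i_r<j_r$ and both coordinates are nondecreasing. Let $\lambda_r$ and $\hat\lambda_r$ be the true and predicted flows between $v_{i_r}$ and $v_{j_r}$. By (3), $\lambda_r\le\hat\lambda_r$. The chain *passes* if equality holds for every $r$.

*Lemma 3:* One global problem either shows that the chain passes, or yields a split of $T$ that is not in $\mathcal L$, together with its value under $g$.

*Proof:* Let $\pi_r$ be the least value $F(X)$ over the sets $X$ that contain $v_1,\dots,v_{i_r}$ and miss $v_{j_r},\dots,v_k$. Clearly $\pi_r\ge\lambda_r$. Suppose the true minimum cut for pair $r$ is not of this form. By Lemma 1, one of its sides has no boundary vertex, and then $\hat\lambda_r=\lambda_r$ by (3). Hence

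$$\lambda_r<\hat\lambda_r\iff\pi_r<\hat\lambda_r,\qquad\text{and in that case }\pi_r=\lambda_r. \tag{4}$$

We encode the choice of $r$ by a column of vertices, as Ishikawa [16] encodes an ordered label. Let $D=\max_r\hat\lambda_r$. Add to $G$ new vertices $z_1,\dots,z_{t+1}$, with source $z_1$ and sink $z_{t+1}$. For each $r$ add the following directed arcs:

- $z_r\to z_{r+1}$, of capacity $D-\hat\lambda_r$;
- $z_{r+1}\to z_r$, of infinite capacity;
- $z_r\to v_h$ for $1\le h\le i_r$, and $v_h\to z_{r+1}$ for $j_r\le h\le k$, all of infinite capacity.

The source side of a finite cut meets the column in $\{z_1,\dots,z_r\}$ for some $r$. Since both index sequences are nondecreasing, the remaining infinite arcs impose exactly the constraints that define $\pi_r$. The maximum flow is therefore $D+\min_r(\pi_r-\hat\lambda_r)$.

If this is at least $D$, the chain passes by (4). Otherwise the returned cut gives an index $r$ and a set $X\subseteq V$ with $F(X)=\pi_r=\lambda_r<\hat\lambda_r\le\hat F(X)$. Then $X$ is a cut of $T$. By (3) it divides $B$ by an unlisted split, whose value is $F(X)-f(X)$. □

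If the chain passes, each predicted minimum cut for a listed pair has $F\le\hat F=\lambda$. It is therefore the true minimum cut. With Lemma 2 this has two consequences:

- **(C1)** Every path cut $Z_l$ is the true minimum $p_{l-1}$–$p_l$ cut.
- **(C2)** A chain vertex that is not a path vertex lies in a cut of $T$ containing no boundary vertex. It is thus off the skeleton of $T$.

The next lemma says that almost all cuts of this kind spend a fixed fraction of their value inside the slab.

*Lemma 4:* Let $u_0,\dots,u_m$ be distinct vertices of $\Gamma$, in chain order. Let $W_1\subset\cdots\subset W_m$, where $W_l$ is a minimum $u_{l-1}$–$u_l$ cut for $F$ that contains all chain vertices up to $u_{l-1}$ and none from $u_l$ on. Then, for all but at most three indices $l$, the arcs that cross $W_l$ and have both ends in the slab have total capacity at least $F(W_l)/6$.

*Proof:* Choose $s\in\{0,\dots,k\}$ to minimize $f(X_s)$, and put $a=f(X_s)$. At most one index $l$ has $u_{l-1}\in X_s$ and $u_l\notin X_s$. We show that there is at most one exception among the indices with $u_{l-1}\notin X_s$. The indices with $u_l\in X_s$ are handled in the same way, after reversing the segment and complementing all cuts.

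Put $L=X_s$, $A=X_k\setminus X_s$ and $R=V\setminus X_k$. For an index under consideration let

$$Y_l=A\cap W_l,\qquad Y_l'=A\setminus W_l,\qquad y_l=c(Y_l,Y_l').$$

All capacities here are taken in $H$. The set $Y_l'$ separates $v_k$ from $v_{k+1}$, so

$$y_l+c(Y_l',L)+c(Y_l',R)=f(Y_l')\ge f(X_k)\ge c(Y_l,R)+c(Y_l',R).$$

Thus $c(Y_l,R)\le y_l+c(Y_l',L)$. Add $c(Y_l,L)$ to both sides and use $c(A,L)\le a$. This gives

$$c(Y_l,V\setminus A)\le y_l+a. \tag{5}$$

The set $Y_l$ has no boundary vertex and separates $u_{l-1}$ from $u_l$. Hence

$$F(W_l)\le f(Y_l)\le 2y_l+a. \tag{6}$$

Now take two such indices $l<l'$. The sets $Y_l$ and $Y_{l'}\setminus Y_l$ contain $u_{l-1}$ and $u_{l'-1}$, respectively, and both miss $v_s$. Every arc of the segment has capacity at least $a$ in $T_0$, so both sets have $f$-value at least $a$. Using (5) for $l'$,

$$2a\le f(Y_l)+f(Y_{l'}\setminus Y_l)\le 2y_l+y_{l'}+c(Y_{l'},V\setminus A)\le 2y_l+2y_{l'}+a.$$

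So at most one index has $y_l<a/4$. For every other index, (6) gives $F(W_l)\le6y_l$. □

### B. The Algorithm and Its Analysis

*Replacement Algorithm:*

Step 1) Compute $T_0$. Compute $T[B]$ by (P3), and put its splits in $\mathcal L$.

Step 2) For each chain of $T_0$ in turn, apply Lemma 3. Whenever a new split is found, add it to $\mathcal L$, recompute the prediction, and apply the lemma again. When the chain passes, record its path vertices and path cuts. For a chain with one vertex, just record that vertex.

Step 3) Let $P$ be the tree obtained from $T$ by contracting every arc that does not carry a recorded cut. It can be built from the recorded cuts alone. Mark the nodes of $P$ that contain a boundary vertex. Call a recorded path vertex a *candidate* if its node is a key vertex of $P$.

Step 4) Let $C$ consist of the candidates and the key vertices of $T_0$. Compute $T[C]$ by (P3), and add the splits of its cuts to $\mathcal L$.

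Step 5) Return $Q_{\mathcal L}$, and the equivalent tree of $H\cup Q_{\mathcal L}$ on $V$.

*Proof of Theorem 3, Part 1):* We first show that $C$ contains every key vertex $x$ of $T$.

An interior branch of $T_0$ is a minimum cut for $f$ on which $F=f$. It is therefore a cut of $T$, which is the observation behind [1, Theorem 6]. It has no boundary vertex, so it does not contain $x$. Hence $x$ is a key vertex of $T_0$, or lies in a chain of $T_0$.

In the second case $x$ is a recorded path vertex, by (C2). Also $x\notin B$, so three arc-disjoint paths of $T$ lead from $x$ to $B$. Either the node of $P$ containing $x$ is marked, or these paths leave it by three different arcs. In both cases $x$ is a candidate.

The two ends of each segment of $T$ thus belong to $C$, and the minimum cut between them has the split of that segment. After Step 4 we have $Q_{\mathcal L}=Q$, and the output is correct by Theorem 2.

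Next we count the candidates. Put $\sigma=2b-3$. Let $u_0,\dots,u_m$ be the candidates of one chain, in order, and let $W_l$ be the lightest path cut between $u_{l-1}$ and $u_l$. Any cut separating these two vertices separates two consecutive path vertices between them. So by (C1), $W_l$ is the minimum $u_{l-1}$–$u_l$ cut. The $W_l$ are distinct cuts of $T$ that contain $v_1$ and miss $v_k$, and are therefore nested. With Lemma 2, they satisfy the hypotheses of Lemma 4.

Each $W_l$ is an arc of $P$, on the path between the nodes containing $u_{l-1}$ and $u_l$. Every arc of that path separates $u_{l-1}$ from $u_l$, so $W_l$ is the lightest of them. The path joins two key vertices of $P$, and so consists of whole segments. Hence $W_l$ is the lightest arc of some segment of $P$. It follows that, over all chains, at most $\sigma$ different cuts occur as some $W_l$.

Slabs are disjoint, and in general position every such cut has positive value. A cut can therefore have a sixth of its value in at most six slabs. There are at most $\sigma$ chains, each with at most three exceptional indices. Summing over the chains that have candidates,

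$$\sum(m+1)\le 6\sigma+4\sigma=10\sigma .$$

Since $T_0$ has at most $\sigma+1$ key vertices, Step 4 uses at most $11\sigma$ global problems.

Each global problem of Step 1, and each failed test of Step 2, reveals a new split of $T$. Together these number at most $\sigma$. There are at most $\sigma$ successful tests. The total is at most $13\sigma$. The remaining work is polynomial, and its flow problems involve only $H$ and a tree with at most $\sigma$ arcs. □

*Proof of Theorem 3, Part 2):* Use Example 1. An adversary keeps a set $\Omega$ of vectors $x$ consistent with its answers. This set is a nonempty, relatively open, convex subset of an affine subspace, initially $(1,2)^{2b-3}$.

In a given global problem, the value of each cut is an affine function of $x$. There are finitely many cuts. So $\Omega$ can be shrunk, without lowering its dimension, until the set of minimum cuts is the same throughout. The adversary returns one of these cuts with its value at some point of $\Omega$, and restricts $\Omega$ to the vectors that give this value. The dimension drops by at most one.

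After fewer than $2b-3$ problems, $\Omega$ still contains two vectors. They give different flows in the tile, so the output is wrong for one of them. □

*Corollary 2:* A party holding $H$ can compute $T$ by asking a party holding $E$ for $b^{O(1)}$ values $g(S)$, whatever the sizes of $H$ and $E$.

*Proof:* Each global problem above minimizes $\varphi(S)+g(S)$ over $S\subseteq B$, with the sides of at most two boundary vertices prescribed. Here $\varphi(S)$ is the least value of a source–sink cut of the algorithm's own network that meets $B$ in $S$. Both terms are submodular. Iwata's algorithm [17] minimizes a submodular function on $b$ elements with $b^{O(1)}$ evaluations, additions, subtractions and comparisons. □

## IV. Hierarchical Construction

### A. Assembling the Trees of Several Tiles

Let $G$ be in general position, with tiles $H_i$ and boundaries $B_i$. Choose sets $U_i$ with $B_i\subseteq U_i\subseteq V(H_i)$. All trees in this section are equivalent trees of the whole graph $G$.

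*Definition:* The set $N_i$ of *representatives* consists of the key vertices of $T[U_i]$, with $B_i$ marked, and the first and last vertex of each of its chains.

Thus $B_i\subseteq N_i$ and $|N_i|\le6|B_i|$. Put $U=\bigcup U_i$ and $N=\bigcup N_i$. For $s\in U$, let $\rho(s)$ be the one vertex of $N$ that no cut of $T[N]$ separates from $s$. It exists by (P2).

*Theorem 4:* The tree $T[U]$ is obtained from $T[N]$ by the following operations, performed for every $i$. All inserted arcs keep their capacities from $T[U_i]$.

1) For each chain $v_1,\dots,v_k$ of $T[U_i]$ with $k\ge2$, the pair $v_1v_k$ is an arc of $T[N]$. Replace this arc by the chain.
2) An interior branch of $T[U_i]$ that hangs from a chain vertex is attached to the same vertex.
3) An interior branch that hangs from a key vertex is attached to $\rho(s)$, where $s$ is its root, that is, its vertex adjacent to the skeleton.

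*Proof:* Let $Z$ be a cut of $G$ carried by $T[U_i]$. It is a minimum cut between two vertices of $H_i$. Its part outside $H_i$ is therefore the unique best one for $Z\cap B_i$, and is empty if $Z\cap B_i=\emptyset$.

It follows that the cut which detaches an interior branch consists of interior vertices of $H_i$. The first and last cuts of a segment agree on $B_i$, so the set between them also consists of interior vertices of $H_i$. Any vertex of $U$ in one of these sets belongs to $U_i$.

Every non-key vertex of $T[U_i]$ lies in one of these sets. It is therefore alone in its part when $T[U]$ is contracted to $T[U_i]$. So its arcs in $T[U]$ carry the same cuts as its arcs in $T[U_i]$, and an arc between two non-key vertices of $T[U_i]$ is also an arc of $T[U]$.

Consider an interior branch of $T[U_i]$ that hangs from a key vertex. Let $s$ be its root, and let $y$ be the vertex from which it hangs in $T[U]$. Since $y$ lies in the part of that key vertex, it is not a non-key vertex of $T[U_i]$. Suppose it were a non-key vertex of $T[U_j]$ with $j\ne i$. Then the cut of $sy$ would belong to $T[U_j]$, and would have vertices of $U_j$ on both sides. But one side is interior to $H_i$. Hence $y$ is a key vertex for some tile, and $y\in N$.

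Now delete from $T[U]$ all the interior branches of all the trees $T[U_i]$. The middle vertices of the chains are left with degree two. Shorten each chain with $k\ge2$ to a single arc $v_1v_k$, carrying the lightest cut between its ends. The result is a tree on $N$ in which each arc carries the minimum cut between its ends, so it is $T[N]$. None of its cuts separates $s$ from $y$, so $y=\rho(s)$. Reversing these steps gives the theorem. □

The vertex $\rho(s)$ may lie far from the tile. The next lemma finds it without examining the exterior.

*Lemma 5:* Let $s\in U_i$, and mark $N_i$ in $T[N]$. Then $\rho(s)$ is a key vertex of this marked tree. It is determined by computing, for each segment, the minimum cut of $H_i$ that divides $N_i$ as the segment does.

*Proof:* Direct each arc of $T[N]$ toward the side of its cut that contains $s$. All arcs then point toward $\rho(s)$. A cut $Z$ of $T[N]$ is the best cut of $G$ with the given intersection $Z\cap N$. Since $B_i\subseteq N_i=N\cap V(H_i)$, the restriction of $Z$ to $H_i$ is the best cut of $H_i$ with the given $Z\cap N_i$. So the direction of an arc depends only on how it divides $N_i$. An arc that does not divide $N_i$ points toward $N_i$, and the arcs of one segment all point the same way. The sink is therefore a key vertex. □

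*Corollary 3:* For any division of $G$ into tiles, a complete equivalent tree of $G$ can be constructed with at most $32\sum_i|B_i|$ global problems. Every other flow problem involves one tile $H_i$ and fewer than $2|B_i|$ further arcs, apart from the perturbation.

*Proof:* Take $U_i=V(H_i)$. Theorem 3 gives $T[U_i]$ with at most $26|B_i|$ global problems, and none is needed if $|B_i|=1$. By (P3), $T[N]$ takes at most $6\sum_i|B_i|$ more. Finish with Theorem 4 and Lemma 5. □

### B. An Algorithm for Bounded Treewidth

*Theorem 5:* An equivalent tree of a simple undirected graph with $M$ vertices, treewidth at most $k$ and nonnegative real capacities can be constructed deterministically in time $2^{O(k)}M$. Capacities are only added and compared, at unit cost.

We first describe the tiles. Korhonen's algorithm [18] finds a tree decomposition of width at most $2k+1$ in time $2^{O(k)}M$. By standard adjustments we may assume that it has $O(M)$ nodes and maximum degree three.

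Number the vertices, fix one vertex $r$, and add $r$ to every bag. In place of the perturbation of Section II-B, join $r$ to each other vertex $v$ by a *star arc* of capacity $\varepsilon+2^v\varepsilon^2$. For small $\varepsilon>0$ the graph is then connected and in general position. Assign each arc to one bag containing its ends.

A connected set of nodes defines a tile, made of the vertices and arcs of its bags. Its boundary consists of $r$ and the intersections of the bags along the tree edges that leave the set. The tiles of level $0$ are the single nodes.

Higher levels are formed as in Frederickson's topology trees [19]. In the current tree of tiles, take a maximal matching among the edges that have an end of degree at most two, and contract it. All degrees remain at most three, so every boundary has $O(k)$ vertices. More than half of the nodes have degree at most two, and each of these is matched or adjacent to a matched node. A matched pair has at most three other neighbors. So the number of tiles falls by at least a tenth at each level, and there are $O(M)$ tiles in all.

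A *table* of a subgraph on a vertex set $W\ni r$ lists, for each $A\subseteq W\setminus\{r\}$, the least value of a cut of that subgraph meeting $W$ in $A$.

*Hierarchical Algorithm:*

Step 1) Going up the levels, compute the table of each tile on its boundary.

Step 2) Going down, compute the table of each tile's exterior on the boundary of the tile. This exterior is the union of the parent's exterior and the sibling tile, if there is one.

Step 3) Go up again. For a tile $H$ of level $0$, let $U_H$ be its bag. For a higher tile, let $U_H$ be the union of the representatives of its children. Compute the table of $H$ on $U_H$, and add the table of the exterior. From the sum obtain $T[U_H]$, and then the representatives $N_H$.

Step 4) Start from $T[U_H]$ for the single top tile. Going down, apply Theorem 4 to the tiles of each lower level.

*Proof of Theorem 5:* The boundary of a tile is contained in the union of the boundaries of its children, and hence in $U_H$. The union of the sets $U_H$ at one level equals the union of the sets $N_H$ at the level below. At level $0$, the union of the $U_H$ is the whole vertex set. So Step 4 ends with the complete equivalent tree.

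Every table is on $O(k)$ vertices. It is computed directly from one bag, or by adding at most two earlier tables and minimizing over the vertices no longer needed. This is valid because the subgraphs being joined share only vertices that appear in both tables. In Step 3 the sum gives the minimum cut between each pair of $U_H$, restricted to $U_H$. By (P1) these cuts determine $T[U_H]$. Steps 1–3 therefore take time $2^{O(k)}$ per tile.

At each level of Step 4, root $T[N]$ at $r$. Prepare it in linear time for constant time lowest common ancestor queries [20]. The key vertices in Lemma 5 are the vertices of $N_H$ and their pairwise lowest common ancestors. They, and the division of $N_H$ by each segment, are found in time $k^{O(1)}$. The cuts required by Lemma 5 are read from the table of $H$ on $U_H$. Step 4 thus also takes time $2^{O(k)}$ per tile.

It remains to avoid arithmetic with the long numbers $2^v$. Represent the value of a cut by three numbers: its unperturbed value, the number of its star arcs, and the largest index of such an arc. When tables are added, the first two numbers are added and the larger third number is kept.

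Each table entry minimizes a cut function, with the sides of $r$ and some other vertices prescribed. By submodularity, the unperturbed minimizers that miss $r$ have a unique smallest member. The star arc of every free vertex belongs to the subgraph in question. So that member is the perturbed minimizer, and the first two numbers single it out.

The only other comparison arises in finding the minimum cut between two vertices $u,w\ne r$. Let $X_u$ be the best cut that contains $u$ and misses $w$ and $r$, and define $X_w$ in the same way. Suppose their first two numbers agree. By (1), $X_u\setminus X_w$ is also an unperturbed minimizer for $u$. Since $X_u$ is the smallest one, $X_u$ and $X_w$ are disjoint. For disjoint sets, the order of the sums $\sum2^v$ is decided by the largest index. □

By linear time selection of the $K-1$ lightest arcs, the optimal $K$-partition of [1] is obtained within the same bound, for any $K$.

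## V. Consequences for Image Segmentation

In the four-neighbor pixel graph, an $m\times m$ tile has fewer than $4m$ boundary vertices. By Theorem 2, its segmentation at every threshold depends on the rest of the image only through a tree with fewer than $8m$ arcs. By Theorem 3 this tree is found with $O(m)$ global problems, even for the stripes of Example 3, where the rules of [1] leave all $m^2$ pixels. An image strip of fixed height has bounded treewidth, so Theorem 5 gives its complete equivalent tree in linear time.

The hierarchy also limits how many segmentations are possible. This is not immediate, because tree arcs need not join neighboring pixels and clusters need not be connected. For example, join two distant pixels by three internally disjoint paths of unit capacity, and make all other capacities negligible. At threshold $5/2$ these two pixels form a cluster by themselves. Counting all trees on $M$ pixels gives only the bound $M^{M-2}$.

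*Corollary 4:* For the square four-neighbor grid with $M$ pixels, there is a family of $2^{O(M)}$ trees that contains the shape of an equivalent tree for every choice of capacities. Hence the number of threshold segmentations, over all capacities and thresholds, is $2^{O(M)}$.

*Proof:* Perturb the capacities into general position. At level $j$, divide the pixels into squares of side $2^j$, truncated at the edge of the image. Assign each arc to the square of its upper or left end. This gives $O(M/4^j)$ tiles, each with $O(2^j)$ boundary vertices and at most four children. Define $U_H$ and $N_H$ as in Step 3 of the hierarchical algorithm, with $U_H=V(H)$ at level $0$. Both sets have size $O(2^j)$.

For each tile, record the shape of $T[U_H]$. Below the top level, also record the position of $\rho(s)$ among the $O(2^j)$ key vertices of Lemma 5, for each branch root $s$. This takes $O((j+1)2^j)$ bits per tile, and in total

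$$\sum_j O\big(M\,4^{-j}(j+1)2^j\big)=O(M)$$

bits. From the record, the sets $U_H$ and $N_H$ are recovered going up, and the complete tree is recovered going down by Theorem 4. A segmentation is specified by $M-1$ further bits, one for each tree arc. □

The family cannot have fewer than $2^{\Omega(M)}$ members. The grid has that many spanning trees, and each is the only equivalent tree when its arcs have capacity one and all others have capacity zero.

## VI. Conclusion

We have determined how much a tile needs from the rest of the graph in order to compute its equivalent tree. With $b\ge2$ boundary vertices, the exterior acts on the tile as a tree with at most $2b-3$ arcs. In the worst case, the number of global flow problems that a deterministic algorithm needs to find this tree lies between $2b-3$ and $13(2b-3)$. Once the effect of the exterior is known, chains as well as interior branches can be set aside, leaving at most $6b$ vertices for the next level. For graphs of bounded treewidth this makes the hierarchical construction run in linear time.

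We have not determined the best constant in Theorem 3, and the algorithms have not been tested experimentally. For square images, whose boundaries are large, these results do not improve on the $O(M\log^3M)$ running time obtained for planar graphs in [21].
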